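# Long-term Fairness With Convex Constraints: Lower Bounds and the Optimal Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time decision system is fair in the long term if the signed gaps between two groups cancel over time. Du, Muthirayan, Khargonekar and Shen model this as online optimization with a long-term equality constraint. For convex costs and convex fairness gaps, they state dimension-free bounds on dynamic regret and accumulated unfairness. This paper determines what their assumptions and feedback model actually allow. Every deterministic learner, including their algorithm LoTFair, can be forced into linear regret or linear unfairness. For randomized learners in any fixed dimension $n\ge2$, the minimax value of regret plus unfairness is
$$(1+P)^{1-\rho}\,T^{\rho}+V,\qquad \rho=\max\Big\{\frac23,\ \frac{n-1}{n+1}\Big\},$$
up to a factor $T^{o(1)}$. Here $T$ is the horizon, $P$ bounds the path length of the fair minimizers, and $V$ bounds the variation of the constraints. A new algorithm attains this regret with expected unfairness bounded by a constant.

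## I. Introduction

Lending, admissions and energy trading involve long sequences of decisions that affect different groups. Exact parity in every time slot is often too costly. A natural alternative lets one group be favored now, provided that the other is favored later.

The one-sided version of this requirement, $\sum_t g_t(x_t)\le0$ with convex $g_t$, is well studied. Chen, Ling and Giannakis [2] bound the dynamic regret of a saddle-point method when the Slater margin exceeds the drift of the constraints. Liu et al. [3] obtain bounded violation under that condition. Supantha and Sinha [4] obtain $O(\sqrt{(1+P)T})$ for both regret and violation. These rates do not depend on the dimension. Recent lower bounds concern switching constraints [5] or one particular algorithm [6], and they are also one-sided.

Fairness is two-sided. Du et al. [1] therefore require $\sum_t g_t(x_t)=0$, split the equality into two inequalities, and apply a saddle-point method. They assume that $g_t$ is convex, and they state $O(T^{2/3})$ regret and unfairness for slowly varying problems. However, $g_t$ and $-g_t$ are both convex only if $g_t$ is affine. Otherwise the fair decisions can form a curved surface. We are not aware of earlier minimax results for this case.

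This work gives lower and upper bounds with matching exponents under the assumptions of [1]. Randomization is necessary. Even with it, the exponent $2/3$ is attainable only in dimension at most five. Bounded unfairness, on the other hand, comes at no extra cost in the exponent.

Several ingredients are classical. The lower bounds use hidden perturbations [7] and the $T^{2/3}$ price of costly observations [8]. The algorithm uses randomized marking on a hierarchy [9], [10], dyadic intervals [11], successive elimination [12] and truncated means [13]. Its geometric step builds on the nets of Dudley and Bronshtein–Ivanov [14], [15] and on Macbeath regions [16]. The resulting spacing resembles that of the Dubiner distance [17].

Section II formulates the problem and Section III presents the algorithm. Section IV gives an example of a curved fairness constraint. Section V states the bounds, which are proved in the appendices.

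## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be a known compact convex set. An instance is a sequence of costs $f_t$ and fairness gaps $g_t$, fixed before play begins. In slot $t$ the learner chooses $x_t\in\mathcal X$. It then observes $f_t(x_t)$, $\nabla f_t(x_t)$ and the entire function $g_t$. This includes all the feedback that LoTFair uses.

The fair decisions in slot $t$ and the benchmark are
$$Z_t=\{x\in\mathcal X:g_t(x)=0\},\qquad x_t^*\in\arg\min_{x\in Z_t}f_t(x).$$
If the minimizer is not unique, any selection may be used. The decision set is the same in every slot, and the horizon $T$ is known.

We write $x^{(1)}$ for the first coordinate of $x$, $\mathbb B$ for the closed unit ball, and $s_+=\max\{s,0\}$. Throughout,
$$m=\max\{2,(n-1)/2\},\qquad \rho=m/(m+1).$$

## III. Method

Scale the problem so that $\mathcal X$ has diameter at most one and $\|\nabla f_t\|\le1$. The algorithm tracks a small cell containing a good fair decision. It compares cells through occasional exploratory decisions, called *probes*.

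**Cells.** Fix an accuracy $\eta=2^{-a}\in[1/T,1/2]$, with $a$ an integer. Choose scales $\eta=r_0<\dots<r_J=1$ by
$$r_k=2^{-\lfloor a/2^k\rfloor},\qquad J=1+\lfloor\log_2a\rfloor. \tag{1}$$
Then $r_{k+1}^2\le2r_k$. We also use the simpler choice $J=1$, $r_0=\eta$, $r_1=1$.

Take nested grids of half-open cubes with diameters $r_0,\dots,r_{J-1}$ and a common uniformly random shift. A *level-$k$ cell* is a nonempty intersection of $\mathcal X$ with a cube of diameter $r_k$. The only level-$J$ cell is $\mathcal X$. The children of a cell are the cells one level lower inside it. Set
$$L=1+\lfloor\log_2T\rfloor,\quad K=JL^J,\quad D=KL\eta^{-m}\max_{k<J}\frac{r_{k+1}^m}{r_k},\quad w_k=Dr_k.$$
An interval is *$k$-short* if it has the dyadic form $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[1,T]$ and has length at most $w_k/\eta$.

**Tests.** The procedure $\mathrm{Test}_k(Q,I)$ runs during a $k$-short interval $I$. At the end it accepts some of the level-$k$ cells inside the cell $Q$.

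Only the base test $\mathrm{Test}_0$ makes probes. It chooses one fair point in each level-0 cell that has one, estimates cost differences from gradients on segments between these points, and eliminates expensive points. Appendices D and F specify it. Higher tests sample lower ones, using a sufficiently large constant $c_0=c_0(n)$.

> **Algorithm 1:** $\mathrm{Test}_{k+1}(Q,I)$
> 1. Select each $k$-short $I'\subseteq I$ independently with probability $r_k/r_{k+1}$. Run $\mathrm{Test}_k(Q,I')$ on the selected intervals.
> 2. Give a level-$(k+1)$ cell one strike for each of these tests that accepts none of its children.
> 3. Accept the level-$(k+1)$ cells in $Q$ with at most $c_0L$ strikes.

**Tracking.** The procedure $\mathrm{Track}(Q)$ outputs a level-0 cell in each slot until it is stopped. If $Q$ has level 0, it outputs $Q$.

> **Algorithm 2:** $\mathrm{Track}(Q)$ for $Q$ of level $k+1$
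> 1. Start a *phase*: unmark all children of $Q$ and order them uniformly at random.
> 2. Run $\mathrm{Test}_k(Q,I)$ on every $k$-short $I$ that starts in the phase. When a test ends, mark the children it does not accept.
> 3. Meanwhile, run $\mathrm{Track}$ on the first unmarked child until that child is marked. Call this period a *stay*. Then move to the next unmarked child.
> 4. When all children are marked, drop the unfinished tests and start a new phase.

Stopping a procedure also stops everything it has called.

**Sharing the slots.** A base test arises from a chain $\mathrm{Test}_k,\dots,\mathrm{Test}_0$ started by a tracker of level $k+1$. Label it by $k$ and the lengths of these $k+1$ intervals. The labels fit in a fixed set of size $K$, and base tests running at the same time have distinct labels. Such a base test has probe rate
$$p_k=(r_{k+1}/\eta)^m/D\le r_k/(KL). \tag{2}$$

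> **Algorithm 3:** Fair tracking
>
> Run $\mathrm{Track}(\mathcal X)$, with outputs $b_t$. Choose $x_1$ arbitrarily. In slot $t\ge2$, apply the first rule that produces a decision.
> 1. *Probe.* Draw one of the $K$ labels uniformly. If its base test is running, let that test probe with probability $Kp_k$.
> 2. *Repair.* If $\sum_{s<t}g_s(x_s)>M$, play a minimizer of $g_{t-1}$. If this sum is below $-M$, play a maximizer. Here $M$ bounds $|g_t|$.
> 3. *Track.* Play a point of $b_t\cap Z_{t-1}$, or any point of $Z_{t-1}$ if the intersection is empty.

## IV. A Practical Example

Consider a linear predictor $x^\top d$ of a label $y$, and let $g(x)$ be the difference between the mean squared errors of two groups. Suppose the groups have the same $\mathbb E[yd]$, and their feature second moments satisfy $\Sigma_0\succeq\Sigma_1$. Then
$$g(x)=x^\top(\Sigma_0-\Sigma_1)x-(\mathbb E_1y^2-\mathbb E_0y^2).$$
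This gap is convex, and it is not affine unless $\Sigma_0=\Sigma_1$. The constraints in Theorem 1 and Proposition 1 below have this form.

## V. Performance Analysis

### A. Performance Metrics

Following [1], the dynamic regret and the accumulated unfairness are
$$\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad \mathcal F_T=\sum_{t=1}^Tg_t(x_t).$$
The variation of an instance is measured by
$$P_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad V_T=\sum_{t=2}^T\|g_t-g_{t-1}\|_\infty .$$

### B. Performance Bounds

We use the assumptions of [1], with continuity made explicit.

*Assumption 1:* $f_t$ and $g_t$ are convex and continuous, and $f_t$ is differentiable.

*Assumption 2:* $\|\nabla f_t\|\le G$ and $|g_t|\le M$ on $\mathcal X$.

*Assumption 3:* $\mathcal X$ has diameter at most $R$.

*Assumption 4:* Each $g_t$ is at most $-\epsilon$ at one interior point and at least $\epsilon$ at another.

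*Assumption 5:* $\gamma:=\epsilon-\max_t\|g_t-g_{t-1}\|_\infty>0$.

All lower-bound instances satisfy these assumptions with $\mathcal X=\mathbb B$, $G=32$, $M=3$, $\epsilon=1/4$ and $\gamma\ge1/8$. The constant $c>0$ depends only on $n$.

**Theorem 1.** *Let $n\ge1$. For every deterministic learner there is an instance with smooth, strongly convex costs, $g_t(x)=(x^{(1)})^2-1/4$ and $P_T=V_T=0$, on which $\mathcal R_T+|\mathcal F_T|\ge cT$.*

*Proof:* see Appendix A.

Theorems 1 and 2 of [1] would give $O(T^{2/3})$ on these instances, so they cannot both hold as stated. The proof of Theorem 2 there treats the primal objective as strongly convex. That objective contains $(\lambda_1-\lambda_2)g_t$, which is concave when $\lambda_2>\lambda_1$. This objection does not apply to affine $g_t$.

The next theorem limits every possible replacement for LoTFair.

**Theorem 2.** *For every randomized learner the following hold.*

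*(a) If $n\ge1$ and $0\le P\le T$, some instance with $P_T\le P$ and $V_T=0$ has*
$$\mathbb E[\mathcal R_T+|\mathcal F_T|]\ge c(1+P)^{1-\rho}T^\rho .$$

*(b) If $n\ge2$ and $1\le V\le T$, some instance with $P_T=0$ and $V_T\le V$ has $\mathbb E[\mathcal R_T+|\mathcal F_T|]\ge cV$.*

*(c) If $n\ge2$ and $T^{(n-1)/(n+1)}\le B\le T$, some instance with $P_T=V_T=0$ has*
$$\mathbb E|\mathcal F_T|\ge cB\qquad\text{or}\qquad \mathbb E\mathcal R_T\ge c\,TB^{-2/(n-1)} .$$

*Proof:* see Appendix B.

At $P=T^{1/3}$, part (a) gives $\Omega(T^{7/9})$ in every dimension, whereas [1] states $O(T^{2/3})$. Part (c) with $B=T$ shows that, for $n\ge6$, no learner with $o(T)$ unfairness has $O(\sqrt T)$ regret.

**Theorem 3.** *Suppose that Assumptions 1–5 hold and $P_T\le P$. With scales (1) and $\eta$ chosen from $P$ and $T$, Algorithm 3 satisfies*
$$\max_{t\le T}\mathbb E|\mathcal F_t|=O(1),\qquad \mathbb E\mathcal R_T\le e^{O((\log\log T)^3)}(1+P)^{1-\rho}T^\rho+O(V_T).$$
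*If instead $x_t^*$ changes fewer than $S$ times, the choice $J=1$ gives the same fairness bound and*
$$\mathbb E\mathcal R_T=O\big(S^{1-\rho}T^\rho\log^{n+8}T+V_T\big).$$
*The constants depend only on $n,G,R,M$ and $\gamma$.*

*Proof:* see Appendix C.

For $n\ge2$ and $P,V\le T$, Theorems 2 and 3 give the minimax rate stated in the abstract. When $P_T=0$, they match up to logarithmic factors.

For $n>5$, Theorem 2(a) uses steep constraints. Theorem 2 also masks cost values by additive constants. Assumption 2 permits both. The deterioration with dimension persists without either device, and without any time variation.

**Proposition 1.** *Let $n\ge2$ and $g_t(x)=\|x\|^2-1/4$. For every randomized learner there is one smooth, strongly convex $f$ such that $f_t=f$ gives $\mathbb E[\mathcal R_T+|\mathcal F_T|]\ge cT^{(n-3)/(n-1)}$.*

*Proof:* see Appendix B.

## VI. Conclusion

Convexity of the fairness gap does not make two-sided long-term fairness an online convex problem. Under the assumptions of [1], deterministic learning fails, and the optimal randomized exponent is $\max\{2/3,(n-1)/(n+1)\}$. It is attained with bounded expected unfairness.

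The algorithm enumerates a grid and needs a bound on $P_T$, so its purpose is to establish the rate. Two questions remain open. The first is the exact exponent for uniformly Lipschitz $g_t$ when $n>5$, which at $P_T=V_T=0$ lies between $\max\{2/3,(n-3)/(n-1)\}$ and $\rho$. The second is whether Theorem 2(c) is tight for larger unfairness budgets.

## References

[1] R. Du, D. Muthirayan, P. P. Khargonekar, and Y. Shen, "Long-term fairness for real-time decision making: A constrained online optimization approach," arXiv:2401.02552, 2024.

[2] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," *IEEE Trans. Signal Process.*, 2017.

[3] Q. Liu, W. Wu, L. Huang, and Z. Fang, "Simultaneously achieving sublinear regret and constraint violations for online convex optimization with time-varying constraints," arXiv:2111.07707, 2021.

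[4] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867, 2025.

[5] X. Liu, Q. Chen, Z. Wang, and R. Liu, "Structure-dependent regret and constraint violation bounds for online convex optimization with time-varying constraints," arXiv:2603.14319, 2026.

[6] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization (COCO)," arXiv:2607.10808, 2026.

[7] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, 2006.

[9] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, 1992.

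[10] Y. Bartal, A. Blum, C. Burch, and A. Tomkins, "A polylog(n)-competitive algorithm for metrical task systems," *STOC*, 1997.

[11] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[12] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[13] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inf. Theory*, 2013.

[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[15] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, 1975.

[16] S. Arya, G. D. da Fonseca, and D. M. Mount, "On the combinatorial complexity of approximating polytopes," arXiv:1604.01175, 2016.

[17] F. Dai and A. Prymak, "Optimal polynomial meshes exist on any multivariate convex domain," *Found. Comput. Math.*, 2024.

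[18] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Appendix A: Proof of Theorem 1

For $\lambda\in(0,1]$, define the *excess*
$$e_t(x)=f_t(x)-f_t(x_t^*)-\lambda g_t(x).$$
Then $\sum_te_t(x_t)\le\mathcal R_T+\lambda|\mathcal F_T|$. In this appendix $\lambda=1$.

Fix a smooth nondecreasing function $\sigma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $|\alpha|,|\beta|\le3/2$, put
$$u(s)=3\sigma(4s+2)+\alpha\sigma(4s+1)+\beta\sigma(4s)-3\sigma(4s-1),$$
$$f_{\alpha,\beta}(x)=\|x\|^2+\kappa u(x^{(1)}),\qquad g(x)=(x^{(1)})^2-1/4 .$$
Choose the absolute constant $\kappa>0$ so that $\kappa|u'|\le1$ and $\kappa|u''|\le1$. The costs are then smooth and strongly convex. Partition $\mathbb B$ into
$$X_0=\{|x^{(1)}|\le1/4\},\qquad X_{\pm1}=\{\pm x^{(1)}>1/4\}.$$
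The gradient does not depend on $(\alpha,\beta)$ outside $X_0$. It does not depend on $\beta$ when $x^{(1)}\le0$, or on $\alpha$ when $x^{(1)}\ge0$.

Suppose $\alpha+\beta=-2\theta\Delta$, where $\theta=\pm1$ and $0<\Delta\le1/2$. Since $u(-1/2)=0$ and $u(1/2)=-2\theta\Delta$, the unique fair minimizer is $(\theta/2,0,\dots,0)$. The excess at $x$ is at least $\kappa\big(u(x^{(1)})-u(\theta/2)\big)$. Moreover, $u(x^{(1)})$ is at least $0$ on $X_{-1}$, at least $3/2$ on $X_0$, and at least $-2\theta\Delta$ on $X_1$. Therefore
$$e_t\ge0\ \text{on }\mathbb B,\qquad e_t\ge\kappa\ \text{on }X_0,\qquad e_t\ge2\kappa\Delta\ \text{on }X_{-\theta}. \tag{3}$$

Run the deterministic learner on the fixed cost $f_{0,0}$, obtaining $x_1,\dots,x_T$. Choose $\theta$ so that at most half of these points lie in $X_\theta$. Define
$$f_t=f_{0,-\theta}\quad\text{if }x_t^{(1)}\le0,\qquad f_t=f_{-\theta,0}+\kappa\theta\quad\text{otherwise}.$$
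The value and gradient of $f_t$ at $x_t$ equal those of $f_{0,0}$. The learner therefore makes the same decisions on this instance. By (3) with $\Delta=1/2$, its total excess is at least $\kappa T/2$. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

We use random instances. Averaging then gives a fixed instance with the same lower bound.

In Theorem 2 we may assume that the learner ignores cost values. To see this, add to each $f_t$ an independent constant uniform on $[0,\Gamma]$. This changes neither the assumptions nor the metrics. Our costs are bounded before this addition, so the play is within total variation $O(T/\Gamma)$ of that of a learner that simulates the values as uniform variables. Taking $\Gamma$ large loses at most a factor of two in each bound.

**Lemma 1.** *Let $\theta$ be a random index, and partition $\mathcal X$ into $X_0$ and one region $X_i$ for each possible index. Suppose that, in each of $\ell$ slots, the excess is nonnegative, at least $a$ on $X_0$, and at least $d\le a$ on $X_i$ for $i\ne\theta$. Suppose also that no procedure playing in $X_0$ at most $k$ times identifies $\theta$ with probability above $3/4$. Then the expected total excess is at least $\min\{ak,d\ell\}/8$.*

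*Proof.* If the learner plays in $X_0$ more than $k$ times with probability at least $1/8$, the claim follows. Otherwise, fix $t$. Run the learner, abort before its $(k+1)$st play in $X_0$, and name the region containing $x_t$. This shows $\Pr(x_t\in X_\theta)\le3/4+1/8$. Hence $\mathbb Ee_t(x_t)\ge d/8$. ∎

For part (a), put $S=1+\lfloor P/2\rfloor\ge(1+P)/3$. For part (c), put $S=1$. Split time into $S$ segments, each of length at least $\ell=\lfloor T/S\rfloor\ge T/(2S)$. Draw an independent $\theta$ for each segment. The minimizer will be constant on each segment, so $P_T\le2(S-1)$. We apply Lemma 1 to each segment.

**The exponent $2/3$.** Use the construction of Appendix A, with $\theta$ uniform and
$$\alpha_t=-\theta\Delta+\xi_t,\qquad \beta_t=-\theta\Delta-\xi_t .$$
The $\xi_t$ are independent with density $\varphi(s)=\cos^2(\pi s/2)$ on $[-1,1]$. A play in $X_0$ reveals at most one of $\alpha_t,\beta_t$. By symmetry, either one is a fresh sample from $\varphi(\cdot+\theta\Delta)$. Other plays reveal nothing. We have
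$$\big\|\sqrt{\varphi(\cdot+\Delta)}-\sqrt{\varphi(\cdot-\Delta)}\big\|_2^2\le4\Delta^2\|(\sqrt\varphi)'\|_2^2=\pi^2\Delta^2 .$$
Squared Hellinger distance is subadditive over products. Thus the two laws of $k$ samples have total variation distance at most $\pi\Delta\sqrt k$.

Take $k=\lceil\ell^{2/3}\rceil$ and $\Delta=1/(2\pi\sqrt k)$. Lemma 1 and (3) give expected total excess at least $cS^{1/3}T^{2/3}$. This proves (a) for $n\le5$.

**The exponent $(n-1)/(n+1)$.** Let $n\ge2$. For any $N$, there are unit vectors $v_1,\dots,v_N$ with first coordinates at most $-1/2$ and pairwise distances at least $cN^{-1/(n-1)}$. The cap $\{x\in\mathbb B:v_i^\top x>1-4h\}$ lies within distance $\sqrt{8h}$ of $v_i$. If $h$ is a small enough multiple of $N^{-2/(n-1)}$, these caps are disjoint and lie in $\{x^{(1)}<0\}$.

Write $s=4(x^{(1)})_+$ and $u_i=1-v_i^\top x$. Let $X_i=\{u_i<h\}$, and let $X_0$ be the rest of $\mathbb B$. Define the convex function $\chi$ by $\chi(0)=0$ and $\chi'(y)=\min\{1,y_+/h\}$. For $\theta$ uniform on $\{1,\dots,N\}$, set
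$$g(x)=s-1+\sum_i(1-u_i/h)_+,\qquad f(x)=s^2+\sum_i\chi\big(4h-u_i-h\mathbf 1_{i=\theta}\big). \tag{4}$$
Both functions are convex. The fair set is $\{v_1,\dots,v_N\}\cup\{s=1\}$. On $X_i$,
$$g=-u_i/h,\qquad f=\tfrac72h-u_i-h\mathbf 1_{i=\theta},\qquad \nabla f=v_i .$$
The unique fair minimizer is therefore $v_\theta$, with cost $5h/2$.

Let $5h\le\lambda\le1$. On $X_i$, the excess is
$$h\mathbf 1_{i\ne\theta}+u_i(\lambda/h-1)\ge h\mathbf 1_{i\ne\theta}.$$
On $X_0$, it is at least $\lambda(s^2-s+1)-5h/2\ge\lambda/4$.

Gradients outside $X_0$ do not depend on $\theta$. A gradient in $X_0$ reveals at most whether $\theta$ is the index of the cap containing that point. With $N=4k$, a procedure making at most $k$ such plays identifies $\theta$ with probability at most $(k+1)/N\le1/2$.

Now suppose $S(T/S)^{(n-1)/(n+1)}\le B\le T$. For a small constant $c_1(n)\le1/5$, choose
$$k=\lceil B/S\rceil,\qquad h=c_1(S/B)^{2/(n-1)},\qquad \lambda=5hT/B .$$
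The range of $B$ ensures $5h\le\lambda\le1$. Lemma 1 gives
$$\mathbb E\mathcal R_T+\lambda\,\mathbb E|\mathcal F_T|\ge\frac S8\min\{\lambda k/4,\ h\ell\}\ge\frac{hT}{16}.$$
The smallest allowed $B$ yields $cS^{2/(n+1)}T^{(n-1)/(n+1)}$, which completes (a). With $S=1$, some fixed instance has $\mathbb E\mathcal R_T\ge hT/32$ or $\mathbb E|\mathcal F_T|\ge B/160$. This proves (c).

**Part (b).** Let $k=\lfloor V\rfloor$, take $N=2^k$ caps, and let $f_t=s^2$. Put $\mathcal I_0=\{1,\dots,N\}$. For $t\le k$, let $\mathcal I_t$ be a uniformly random half of $\mathcal I_{t-1}$. For $t>k$, let $\mathcal I_t=\mathcal I_k$.

Obtain $g_t$ from $g$ in (4) by multiplying the summands with $i\notin\mathcal I_t$ by $7/8$. The drift is at most $1/8$, and $V_T\le k/8$. The last surviving $v_i$ is a fair minimizer in every slot, so $P_T=0$.

With $\lambda=1$, the excess is nonnegative, and it is at least $1/8$ outside $\bigcup_{i\in\mathcal I_t}X_i$. In each of the first $k$ slots, the learner misses this union with probability at least $1/2$. The expected total excess is at least $k/16$. ∎

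**Proof of Proposition 1.** Place $2T$ disjoint balls of radius $r=cT^{-1/(n-1)}$ with centers $v_i$ on $\{\|x\|=1/2\}$. Fix a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le\psi(0)=1$. For uniform $\theta$ and a small constant $\kappa$, the function
$$f(x)=\|x\|^2-\kappa r^2\psi\big((x-v_\theta)/r\big)$$
is smooth and strongly convex. With $\lambda=1$, the excess is nonnegative and equals $\kappa r^2$ outside ball $\theta$.

Until the learner enters that ball, it receives the values and gradients of $\|x\|^2$. It therefore never enters with probability at least $1/2$. The expected total excess is at least $\kappa r^2T/2$. ∎

## Appendix C: Proof of Theorem 3

From here on, $G=R=1$, and $C$ denotes a constant depending only on $n$. We may assume that $T$ is large.

For a level-0 cell $b$, define
$$c_t(b)=\begin{cases}\inf_{b\cap Z_t}f_t-f_t(x_t^*)&\text{if }b\cap Z_t\ne\emptyset,\\ w_0&\text{otherwise.}\end{cases}$$
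Since $w_0\ge1$, we have $0\le c_t\le w_0$.

A *route* on an interval $I$ is a sequence $(b_t)_{t\in I}$ of level-0 cells. Its cost is $\sum_tc_t(b_t)$ plus a charge for each change of cell. The charge is $w_k$, where $k$ is the highest level that separates the two cells. Let $\mathrm{OPT}(Q,I)$ be the least cost of a route inside $Q$. Three facts follow from the definition.

- **(O1)** For disjoint subintervals $I_i\subseteq I$, we have $\sum_i\mathrm{OPT}(Q,I_i)\le\mathrm{OPT}(Q,I)$.
- **(O2)** If $Q$ has level at most $k+1$ and the intervals $I_i$ partition $I$, then $\mathrm{OPT}(Q,I)\le\sum_i(\mathrm{OPT}(Q,I_i)+w_k)$.
- **(O3)** If $Q$ has level $k+1$ and $\mathrm{OPT}(Q,I)<w_k$, then some child $U$ has $\mathrm{OPT}(U,I)<w_k$.

Put $\lambda_k=(CL)^{n+4+k}$, with $C$ sufficiently large. A completed $\mathrm{Test}_k(Q,I)$ is *correct* if $\mathrm{OPT}(Q,I)\ge w_k$, or if both of the following hold for level-$k$ cells $U\subseteq Q$:

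- every $U$ with $\mathrm{OPT}(U,I)<w_k$ is accepted;
- every accepted $U$ has $\mathrm{OPT}(U,I)\le\lambda_kw_k$.

The proof rests on two lemmas, proved in Appendices D and E. Both hold for every fixed shift of the grids.

**Lemma 2.** *With probability at least $1-T^{-2}$, all completed tests are correct.*

**Lemma 3.** *With probability at least $1-2T^{-2}$, the route output by $\mathrm{Track}(\mathcal X)$ has cost at most*
$$\mu\big(\mathrm{OPT}(\mathcal X,[1,T])+\eta T+w_{J-1}\big),\qquad \mu=\prod_{k<J}CL^2\lambda_k .$$

**Probes.** Given the past, a slot is a probe with probability at most $1/L$, by (2). A label with first entry $k$ is in use at a given slot with probability at most $\prod_{j<k}r_j/r_{j+1}=\eta/r_k$. By (2) again, the number $N_{\rm p}$ of probes satisfies $\mathbb EN_{\rm p}\le\eta T$.

**Fairness.** In a repair slot, Assumptions 4 and 5 show that $g_t(x_t)$ has sign opposite to $\mathcal F_{t-1}$ and magnitude in $[\gamma,M]$. Since $|\mathcal F_{t-1}|>M$, this gives $|\mathcal F_t|\le|\mathcal F_{t-1}|-\gamma$. Considering separately whether $|\mathcal F_{t-1}|$ exceeds $M$, we obtain
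$$\mathbb Ee^{|\mathcal F_t|/M}\le\big(e^{-\gamma/M}+e/L\big)\,\mathbb Ee^{|\mathcal F_{t-1}|/M}+e^2 .$$
For large $T$, the coefficient is at most $(1+e^{-\gamma/M})/2<1$. Hence $\mathbb E|\mathcal F_t|=O(1)$ uniformly in $t$.

In a tracking slot, $|g_t(x_t)|\le\|g_t-g_{t-1}\|_\infty$. The total decrease of $|\mathcal F_t|$ cannot exceed its total increase. Thus the number $N_{\rm r}$ of repairs satisfies
$$\gamma N_{\rm r}\le M(1+N_{\rm p})+V_T .$$

**Regret.** Every slot has regret at most one. A tracking slot in which $b_t$ meets $Z_{t-1}$ has regret at most $c_t(b_t)+\eta$. If $b_t$ misses $Z_{t-1}$, then either $b_t\ne b_{t-1}$ or $c_{t-1}(b_{t-1})=w_0$. In both cases the route pays at least one. Consequently,
$$\mathcal R_T\le1+\eta T+2\,(\text{route cost})+N_{\rm p}+N_{\rm r}.$$
Also $\mathcal R_T\le T$ always, so Lemma 3 yields
$$\mathbb E\mathcal R_T=O\Big(\mu\big(\mathbb E\,\mathrm{OPT}(\mathcal X,[1,T])+\eta T+w_{J-1}\big)+V_T\Big). \tag{5}$$

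The route that follows $x_t^*$ pays only for changes of cell. The random level-$k$ grid separates two points at distance $d$ with probability at most $nd/r_k$. Therefore $\mathbb E\,\mathrm{OPT}(\mathcal X,[1,T])\le nJDP$.

With scales (1), we have $J=O(\log L)$, $\mu=L^{O(J^2)}$ and $D\le2KL\eta^{-m}$. The last bound uses $m\ge2$. Thus (5) is at most
$$e^{O((\log L)^3)}\big((1+P)\eta^{-m}+\eta T\big)+O(V_T).$$
Choose $\eta$ within a factor of two of $\min\{1/2,((1+P)/T)^{1/(m+1)}\}$. This proves the first regret bound.

With $J=1$, we have $w_0=L^2\eta^{-m}$, $\mu=O(L^{n+6})$ and $\mathrm{OPT}(\mathcal X,[1,T])\le(S-1)w_0$. The same choice of $\eta$, with $S$ in place of $1+P$, proves the second bound. ∎

## Appendix D: Proof of Lemma 2

A set *lies on a convex surface* if each of its points $z$ has a unit vector $u(z)$ such that $u(z)^\top(y-z)\le0$ for all $y$ in the set.

Each $Z_t$ has this property. Indeed, an interior point of $\{x\in\mathcal X:g_t(x)\le0\}$ is a strict convex combination of a point of this set and a point with $g_t<0$. It therefore has $g_t<0$, so $Z_t$ lies on the boundary of this convex set.

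The base test uses the following lemma, proved in Appendix F.

**Lemma 4.** *Let $1/T\le\delta\le1$, $D\ge\delta^{-m}$ and $\tau\le D$. Let $A_1$ consist of at most $(CT)^n$ points on a convex surface, with diameter at most one. Let $\phi_1,\dots,\phi_\tau$ be convex and 1-Lipschitz on $\mathbb R^n$. A probe in slot $t$ returns a subgradient of $\phi_t$ at a chosen point of $\operatorname{conv}A_1$. After slot $t$, a predetermined set $E_t\subseteq A_1$ on which $\phi_t\ge0$ is revealed. Call $z$ light if $z\in\bigcap_tE_t$ and $\sum_t\phi_t(z)\le3\delta D$.*

*There is a procedure with probe rate $p=\delta^{-m}/D$ that outputs a set $A\subseteq\bigcap_tE_t$ with the following property. If a light point exists, then with probability at least $1-T^{-4}$, the set $A$ contains every light point and $\sum_t\phi_t\le CL^{n+4}\delta D$ on $A$.*

**The base test.** Let $Q$ have level $k+1$, and let $t_0$ be the first slot of $I$. After that slot, choose $z_b\in b\cap Z_{t_0}$ for each level-0 cell $b\subseteq Q$ that meets $Z_{t_0}$. These points form $A_1$.

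Extend $f_t$ to $\mathbb R^n$ as the supremum of its tangent planes. This preserves convexity and the Lipschitz constant. For the remaining slots of $I$, put
$$\phi_t=f_t-f_t(x_t^*)+\eta,\qquad E_t=\{z_b:b\cap Z_t\ne\emptyset\}.$$
For $z_b\in E_t$, we have $c_t(b)\le\phi_t(z_b)\le c_t(b)+2\eta$. Divide distances and costs by $r_{k+1}$, and run the procedure of Lemma 4 with $\delta=\eta/r_{k+1}$. Its probe rate is $p_k$. Accept $b$ if $z_b\in A$.

Suppose $\mathrm{OPT}(Q,I)<w_0$. An optimal route then never moves, so some $b$ has $\mathrm{OPT}(b,I)<w_0$. Every such $b$ meets all $Z_t$ with $t\in I$. Before rescaling, it satisfies $\sum_t\phi_t(z_b)\le w_0+2\eta D=3\eta D$, so $z_b$ is light. By Lemma 4, all such cells are accepted, and every accepted cell has $\mathrm{OPT}(b,I)\le1+CL^{n+4}w_0$. The test is thus correct except with probability $T^{-4}$.

**Higher tests.** Consider $\mathrm{Test}_{k+1}(Q,I)$ with $\mathrm{OPT}(Q,I)<w_{k+1}$, and put $q=w_k/w_{k+1}$. Let $U\subseteq Q$ have level $k+1$. Call a $k$-short interval $I'\subseteq I$

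- *heavy for $U$* if $\mathrm{OPT}(U,I')\ge w_k$, and likewise for $Q$;
- *bad for $U$* if it is not heavy for $Q$ and $\mathrm{OPT}(U,I')>\lambda_kw_k$.

These properties do not depend on the selection in Algorithm 1. Chernoff bounds and a union bound over at most $(CT)^n$ cells give the following for large $c_0$, except with probability $T^{-4}$:

- if $U$ has at most $L/q$ heavy intervals, at most $c_0L$ of them are selected;
- if $U$ has at least $2c_0L/q$ bad intervals, more than $c_0L$ of them are selected.

Assume that these statements hold and that the subtests are correct.

Suppose $\mathrm{OPT}(U,I)<w_{k+1}$. There are $L$ dyadic lengths, so (O1) shows that $U$ has at most $L/q$ heavy intervals. By (O3), only these intervals can give it a strike. Hence $U$ is accepted.

Conversely, every selected bad interval gives $U$ a strike. An accepted $U$ therefore has fewer than $2c_0L/q$ bad intervals. At most $L/q$ intervals are heavy for $Q$.

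Cut $I$ into at most $2/q$ intervals that are $k$-short. Bisect each piece that is bad for $U$ or heavy for $Q$, until it is neither or is a single slot. This leaves at most $CL/q$ pieces, each with $\mathrm{OPT}(U,\cdot)\le\lambda_kw_k$. By (O2),
$$\mathrm{OPT}(U,I)\le CL\lambda_kw_{k+1}\le\lambda_{k+1}w_{k+1}.$$

At most $TJK\le T^2$ tests are started. A union bound and induction on $k$ finish the proof. ∎

## Appendix E: Proof of Lemma 3

**Stays in a phase.** The marks in a phase come from that tracker's own tests. Its random order affects only lower-level trackers, and repairs never displace probes. The marking times are therefore independent of the random order.

List the $N\le(CT)^n$ children from last marked to first marked. Put unmarked children first and break ties by a fixed rule. The $i$th child can be used only if it precedes the previous $i-1$ in the random order. These record events are independent and have probabilities $1/i$. Hence
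$$\mathbb E\,2^{\#\text{stays}}\le\prod_{i\le N}(1+1/i)=N+1 .$$
There are at most $JT$ phases. By Markov's inequality, with probability at least $1-T^{-2}$ every phase has at most $CL$ stays. Assume this, and assume that all completed tests are correct.

**Induction on the level.** We show that a run of $\mathrm{Track}(Q)$ on an interval $I$, with $Q$ of level $k$, has cost at most
$$\mu_k\big(\mathrm{OPT}(Q,I)+\eta|I|+w_{k-1}\big),$$
where $w_{-1}=0$, $\mu_0=1$ and $\mu_{k+1}=CL^2\lambda_k\mu_k$. Level 0 is immediate. Let $Q$ have level $k+1$, and put $\Xi=\mathrm{OPT}(Q,I)+\eta|I|+w_k$.

Every completed phase has $\mathrm{OPT}(Q,\cdot)\ge w_k$. Otherwise (O3) would give a child that all tests in the phase accept. By (O1), there are at most $\Xi/w_k$ phases, and hence at most $CL\Xi/w_k$ stays.

Consider a stay $H$ at a child $U_H$. Cut $H$ into its last slot and at most $2L+2\eta|H|/w_k$ intervals that are $k$-short. Bisect each piece with $\mathrm{OPT}(Q,\cdot)\ge w_k$ until this fails or the piece is a single slot. By (O1), all stays together need at most $L\Xi/w_k$ bisections. There are thus at most $CL^2\Xi/w_k$ pieces in total.

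On each piece longer than one slot, a test ran and accepted $U_H$, since otherwise the stay would have ended earlier. Every piece therefore has $\mathrm{OPT}(U_H,\cdot)\le\lambda_kw_k$. By (O2),
$$\sum_H\mathrm{OPT}(U_H,H)\le CL^2\lambda_k\Xi .$$
By the induction hypothesis, the cost of the run is at most
$$\sum_H\Big[w_k+\mu_k\big(\mathrm{OPT}(U_H,H)+\eta|H|+w_{k-1}\big)\Big]\le CL^2\lambda_k\mu_k\Xi .\qquad∎$$

## Appendix F: Proof of Lemma 4

Translate so that $0\in A_1$. Put $h_j=4^{-j}$ and $j_*=\lceil\log_4(1/\delta)\rceil\le L$. For $z\in A\subseteq A_1$, define the centered Macbeath region
$$W_i(A,z)=\{v:\ z\pm v\in\operatorname{conv}A+h_i\mathbb B\}.$$
It is convex and symmetric, and it lies between $h_i\mathbb B$ and $2\mathbb B$. The next lemma is proved in Appendix G.

**Lemma 5.** *Every nonempty $A\subseteq A_1$ has successively finer partitions $\mathcal P_0,\dots,\mathcal P_{j_*}$ with $|\mathcal P_j|\le CL^{n-1}h_j^{-(n-1)/2}$. If $y,z$ lie in the same class of $\mathcal P_j$, then*
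$$\|y-z\|\le2^{-j},\qquad y-z\in\frac{2^{i-j}}{8n}W_i(A,z)\quad(0\le i\le j).$$

**The procedure.** Put $\Lambda=C_1L^{n+3}\delta D$ and $\Omega=C_1L\Lambda$, with $C_1$ a large constant. Note that $\delta D\ge1$.

In slot $t$, apply Lemma 5 to the active set $A_t$, stopping if it is empty. Fix a representative of each class. The *edge* of a class runs from its parent's representative $y'$ to its own representative $y$. At level 0, take $y'=0$.

A probe chooses a uniform level $j$, a uniform class of $\mathcal P_j$, and a uniform point $x$ on its edge. For $z$ in that class, set
$$Y_t(z)=(j_*+1)\,|\mathcal P_j|\,p^{-1}\,\nabla\phi_t(x)^\top(y-y').$$
In all other cases, set $Y_t(z)=0$. Let $\widehat\Phi_t(z)$ be the sum over $s\le t$ of the values $Y_s(z)$, each clipped to $[-\Lambda,\Lambda]$. Update
$$A_{t+1}=\Big\{z\in A_t\cap E_t:\ \widehat\Phi_t(z)\le\min_{A_t\cap E_t}\widehat\Phi_t+\Omega/2\Big\},$$
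and output $A_{\tau+1}$.

**Concentration.** Write $\Phi_t=\sum_{s\le t}\phi_s$, and let $\mathbb E_t$ denote expectation given the past. For $z\in A_t$, integration along the edges telescopes:
$$\mathbb E_tY_t(z)=\phi_t(\pi_tz)-\phi_t(0), \tag{6}$$
where $\pi_tz$ is the representative of the finest class of $z$.

If $\bar y$ is the clipping of a real number $y$ to $[-1,1]$, then $e^{\bar y}\le1+y+y^2$. For either sign, it follows that
$$\exp\Big(\pm\Lambda^{-1}\Big[\widehat\Phi_t(z)-\sum_{s\le t}\mathbb E_sY_s(z)\Big]-\Lambda^{-2}\sum_{s\le t}\mathbb E_sY_s(z)^2\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-T^{-4}$,
$$\Big|\widehat\Phi_t(z)-\sum_{s\le t}\mathbb E_sY_s(z)\Big|\le CL\Lambda+\Lambda^{-1}\sum_{s\le t}\mathbb E_sY_s(z)^2 \tag{7}$$
for all $t$ and $z$.

Assume (7), and assume that a light point exists. We prove by induction that
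$$A_s\text{ contains all light points, and }\Phi_{s-1}\le\Omega\text{ on }A_s. \tag{8}$$
This holds for $s=1$. Suppose it holds for all $s\le t$, and fix $z\in A_t\cap E_t$. Then $\phi_s(z)\ge0$ for all $s\le t$. Define
$$W_{s,i}=W_i(A_s,z),\qquad \omega_{s,i}=\max_{v\in W_{s,i}/(2n)}\phi_s(z+v),$$
$$\zeta_s=\min\Big\{1,\ \max_{i\le j_*}(\omega_{s,i}-h_i)_+\Big\}.$$

**Step 1: $\sum_{s\le t}\zeta_s\le CL^2\Omega$.** Fix $i$. Let $d_s$ be the largest absolute determinant of $n$ vectors in $W_{s,i}$. The sets $W_{s,i}$ shrink with $s$, and $h_i^n\le d_s\le2^n$. The slots $1,\dots,t$ therefore split into at most $CL$ epochs on which $\lfloor\log_2d_s\rfloor$ is constant.

Let $t'$ be the last slot of an epoch, and let $v_1,\dots,v_n$ attain $d_{t'}$. For $s$ in this epoch, Cramer's rule shows that every vector of $W_{s,i}$ has coefficients of magnitude at most $d_s/d_{t'}\le2$ in this basis. Hence
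$$W_{s,i}/(2n)\subseteq\operatorname{conv}\{\pm v_1,\dots,\pm v_n\}.$$
Each point $z\pm v_l$ is within $h_i$ of a point $y_l^\pm\in\operatorname{conv}A_{t'}$. By convexity and the Lipschitz bound,
$$(\omega_{s,i}-h_i)_+\le\sum_{l,\pm}\phi_s(y_l^\pm)_+ .$$

For $s<t'$, we have $\phi_s\ge0$ on $A_{t'}$. Jensen's inequality and (8) then give $\sum_{s<t'}\phi_s(y)_+\le\Omega$ for every $y\in\operatorname{conv}A_{t'}$. The sum of $\min\{1,(\omega_{s,i}-h_i)_+\}$ over the epoch is thus at most $2n\Omega+1$. Summing over epochs and over $i$ completes Step 1.

**Step 2: slopes within a class.** Let $y,y'$ lie in the level-$j$ class of $z$ in slot $s\le t$, and let $x\in[y,y']$. We claim that
$$|\nabla\phi_s(x)^\top(y-y')|^2\le64h_j(h_j+\zeta_s). \tag{9}$$
If $\zeta_s=1$, this follows from $\|y-y'\|^2\le h_j$.

Otherwise, take the largest $i\le j$ with $h_i\ge\zeta_s$. Then $\omega_{s,i}\le2h_i$ and $h_i\le h_j+4\zeta_s$. Write $W=W_{s,i}/(2n)$. Lemma 5 gives
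$$x-z\in W/4,\qquad v:=\pm2^{j-i}(y-y')\in W/2 .$$
By convexity, $\phi_s(x)\ge2\phi_s(z)-\phi_s(2z-x)\ge-\omega_{s,i}$. Therefore
$$\nabla\phi_s(x)^\top v\le\phi_s(x+v)-\phi_s(x)\le2\omega_{s,i}\le4h_i .$$
The left side of (9) is thus at most $16h_ih_j$, which proves the claim.

**Step 3: estimation error.** At level $j\ge1$, the edge of the class of $z$ has both ends in the level-$(j-1)$ class of $z$, so (9) applies. At level 0, the slope is at most one. Using $m\ge2$, $m\ge(n-1)/2$ and $h_j\ge\delta/4$, we obtain
$$\mathbb E_sY_s(z)^2\le\frac{CL^n}{p}\sum_{j\le j_*}h_j^{1-m}(h_j+\zeta_s)\le CL^{n+1}\delta D(\delta+\zeta_s).$$
By Step 1, the sum over $s\le t$ is at most $CL^{n+3}\delta D\,\Omega$.

Applying (9) at level $j_*$, followed by the Cauchy–Schwarz inequality, gives
$$\sum_{s\le t}|\phi_s(\pi_sz)-\phi_s(z)|\le CL\sqrt{\delta D\,\Omega}.$$
Combining these bounds with (6) and (7), for large $C_1$ we have
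$$\big|\widehat\Phi_t(z)-\Phi_t(z)+\Phi_t(0)\big|\le C\Omega/C_1\le\Omega/8 .$$

This holds for every $z\in A_t\cap E_t$, and $\Phi_t\ge0$ on that set. The estimate of a light point exceeds the smallest estimate by at most $3\delta D+\Omega/4\le\Omega/2$. All light points therefore survive. Comparison with a light point shows that each survivor has
$$\Phi_t\le3\delta D+\Omega/2+\Omega/4\le\Omega .$$
This proves (8) for $s=t+1$. The case $s=\tau+1$ is the lemma. ∎

## Appendix G: Proof of Lemma 5

Every convex body $\mathcal K\subset\mathbb R^n$ has a self-concordant barrier $\Psi$ with parameter $\nu=O(n)$ [18, Thm. 2.5.1]. Write $\|v\|_z^2=v^\top\nabla^2\Psi(z)v$. We use three standard properties at interior points $y,z$ [19, Thms. 4.1.5, 4.1.7 and 4.2.4].

1. If $\|v\|_z<1$, then $z+v\in\mathcal K$.
2. $(\nabla\Psi(y)-\nabla\Psi(z))^\top(y-z)\ge\|y-z\|_z^2/(1+\|y-z\|_z)$.
3. $\nabla\Psi(z)^\top(y-z)\le\nu$.

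Let $\Psi_i$ be such a barrier for $\operatorname{conv}A+h_i\mathbb B$. Property 3 gives $h_i\|\nabla\Psi_i(z)\|\le\nu$ for $z\in A$. Let $u(z)$ be the unit normal supplied by the convex surface. Choose $s(z)\ge0$ so that
$$q(z)=z+\sum_{i\le j_*}h_i\nabla\Psi_i(z)+s(z)u(z)$$
has norm exactly $1+\nu(j_*+1)\le CL$.

Take nested cubic grids with diameters $2^{-j}/(16n)$. Define $\mathcal P_j$ by grouping points whose images under $q$ lie in the same level-$j$ cube. All images lie on one sphere of radius at most $CL$, so $|\mathcal P_j|\le C(L2^j)^{n-1}$.

Each summand of $q$ is a monotone map on $A$. Consequently, for every $i$,
$$(q(y)-q(z))^\top(y-z)\ge\|y-z\|^2+h_i(\nabla\Psi_i(y)-\nabla\Psi_i(z))^\top(y-z).$$
Let $y,z$ share a level-$j$ class. This inequality first gives
$$\|y-z\|\le\|q(y)-q(z)\|\le2^{-j}/(16n).$$
Now let $i\le j$, and let $d=\|y-z\|_z$ in the local norm of $\Psi_i$. The same inequality and property 2 give
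$$\frac{d^2}{1+d}\le\frac{4^{i-j}}{(16n)^2}<\frac12 .$$
Thus $d<1$, and hence $d<2^{i-j}/(8n)$. By property 1, the open unit ball of this local norm lies in $W_i(A,z)$. This proves the required inclusion. ∎
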